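# Protection Placement Against Hidden Changes of Any Number of Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the protection of state estimation against an attacker who falsifies all unprotected measurements and also trips lines, closes lines or misreports their status. The number of affected lines is unlimited, but the actual and the reported networks must be connected. In the DC model, for almost all reactances and states, an observable set of protected measurements detects every such attack if and only if it satisfies a strict form of the topological observability inequalities. The condition can be tested in polynomial time. For almost all admittances and states it is also sufficient in the nonlinear AC model. The minimum cost placement problem has an exact mixed integer linear formulation of polynomial size, and its approximation threshold is logarithmic unless P = NP. For arbitrary positive reactances in the DC model, with bus angles ranging over a box, an outage of several lines without protected flow meters has at least the detection margin of each of its lines. Zero-injection buses restrict the state and are treated with an additional rank test. In contrast, deciding whether observability survives all truthfully reported outages of $k$ lines is coNP-complete.

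**Index Terms.** Power system state estimation, topology attack, coordinated cyber-physical attack, $N-k$ contingency, observability, integer linear programming.

## I. Introduction

A false data injection attack changes the state estimate without raising the residual used in bad data detection (BDD) [2]. Such attacks are impossible when the protected measurements alone make the network observable [3], [4]. Sou [1] combined this fact with the graph condition of [5] to obtain an exact integer program for minimum cost *perfect protection* with injections, line flows and phasor measurement units (PMUs). He proposed the extension to general $N-k$ contingencies as future work.

The guarantee in [1] presumes that the control center knows which lines are in service. An attacker who can forge measurements may also forge breaker statuses [6], [8], or trip lines and mask the outage [7]. A perfectly protected system can be blind to this. Section VII shows that it happens for the optimal 9-bus layout of [1].

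Clements and Davis [10] and Wu and Liu [11] studied when a specified topology error affects the residual, and the single-line range test used below comes from that work. The closest result on protection is due to Kim and Tong [6]. They give an algebraic criterion for each target topology, of which there are exponentially many, and a sufficient rule based on covering the lines with protected meters. Huang et al. [9] place secured PMUs by constraint generation, with the different goal of preventing further outages. Soltan et al. [12] use the cycle structure of an attacked zone to recover its failed lines. We are not aware of an earlier exact, efficiently testable description of the placements that detect all topology attacks.

This paper gives such a description. Topological observability is a family of inequalities $r(J)\ge\kappa(J)$, one for each set $J$ of lines. The main result, Proposition III.1, concerns generic parameters and states and attacks that keep the network connected. It states that an observable placement detects all of these attacks in the DC model exactly when the inequality is strict for every $J$ containing a line other than a bridge. The same condition suffices in the AC model, with no small-angle assumption. For a 2-connected network without open lines or PMUs, this needs only one meter more than the minimum for ordinary perfect protection.

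For known positive reactances and noisy DC measurements, Proposition IV.1 shows that the smallest detection margin over all outages of unmetered lines is attained by a single line. Both results yield exact integer programs whose size does not depend on the number of attacked lines.

**Outline:** Section II defines the attacks and the strict observability condition. Section III proves the characterization. Section IV treats known reactances and noise. Section V gives the integer programs and the approximability result. Section VI considers zero-injection buses and truthfully reported outages. Section VII revisits the 9-bus example.

## II. Problem statement

The network $(V,E)$ has $n$ buses and $m$ lines, and parallel lines are allowed. A *topology* is a set $T\subseteq E$ of closed lines such that $(V,T)$ is connected. The nominal topology is $T_0$, and $B$ is the set of bridges of $(V,T_0)$.

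The state is $\xi=(\xi_i)_{i\in V}$. An open line carries no power. The power leaving bus $i$ on a closed line $e=\{i,j\}$ is $d_e\,\varphi(\xi_i,\xi_j)$, with the following meaning.

- *DC model.* $\xi_i=\theta_i\in\mathbb R$ is the bus angle, $d_e>0$ is the reciprocal reactance, and $\varphi(a,b)=a-b$.- *AC model.* $\xi_i\in\mathbb C\setminus\{0\}$ is the voltage phasor, $d_e\in\mathbb C$ is the conjugate series admittance, and $\varphi(a,b)=a\,\overline{(a-b)}$. A meter reports both active and reactive power. Line charging and bus shunts may add fixed multiples of $|\xi_i|^2$ that do not involve $d$.

"Almost all" refers to Lebesgue measure. Until Section VI, no bus is assumed to have identically zero injection.

A *placement* is a triple $(I,L,P)$. Here $I\subseteq V$ lists the protected injections, $L\subseteq E$ the lines with a protected flow measurement at one or both ends, and $P\subseteq V$ the protected phasors. Protecting a PMU puts its bus in $P$ and its incident lines in $L$. In the nominal topology this agrees with [1], because the neighboring phasors can be computed from these data.

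It is assumed that $P\ne\emptyset$. Without PMUs, $P$ consists of the reference bus, whose voltage magnitude must be protected in the AC case.

Let $h_T(\xi,d)$ be the vector of protected measurements in topology $T$. A *hidden change* is a pair of topologies, the actual one $T$ and the reported one $T'$, with

$$T\ne T',\qquad T\cap T'\subseteq T_0\subseteq T\cup T'. \tag{1}$$

The inclusions say that no deviation from $T_0$ is both real and reported. Such a deviation would define a new nominal topology. Masked switching ($T'=T_0$), forged breaker data ($T=T_0$) and their combinations are all covered.

The attacker knows $d$ and $\xi$ and controls every unprotected measurement. A hidden change can therefore pass BDD at state $\xi$ exactly when

$$h_T(\xi,d)=h_{T'}(\xi',d)\quad\text{for some state }\xi'. \tag{2}$$

In the DC model $h_T(\theta,d)=H(T)\theta$, with

$$H(T)=MD_TA^{\top}+\begin{bmatrix}0\\0\\M_P\end{bmatrix},\qquad M=\begin{bmatrix}M_IA\\M_L\\0\end{bmatrix}. \tag{3}$$

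Here $A$ is the signed incidence matrix, and $M_I,M_L,M_P$ select the protected rows. The matrix $D_T$ is diagonal, with entries $d_e$ on $T$ and zero elsewhere. The column of $M$ for line $e$ is denoted $M_e$.

Let $r(J)$ be the rank of the columns $M_e$, $e\in J$. Call $J$ *independent* if $r(J)=|J|$. Each line of $L$ has a row of its own, so $r(J)=|J\cap L|+r(J\setminus L)$. By the usual description of incidence matrices,

$$\begin{gathered}J\text{ is independent}\iff J\setminus L\text{ is a forest}\\ \text{with at most one bus outside }I\text{ in each tree.}\end{gathered} \tag{4}$$

Let $\kappa(J)$ be the number of components of $(V,T_0\setminus J)$ that contain no bus of $P$. A *$P$-forest* is a spanning forest $S\subseteq T_0$ with exactly one bus of $P$ in each tree.

Part (a) of the next statement is the observability condition of [1], [5], in the matroid intersection form introduced in [13].

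**Proposition II.1.**

(a) *The following are equivalent:*

- *$H(T_0)$ has full column rank for almost all $d$;*
- *there is an independent $P$-forest;*
- *$r(J)\ge\kappa(J)$ for all $J\subseteq E$.*

(b) *For $e\in E$ the following are equivalent:*

- *$[\,H(T_0)\ \ M_e\,]$ has full column rank for almost all $d$;*
- *there is a $P$-forest $S\not\ni e$ with $S\cup\{e\}$ independent;*
- *$r(J\cup\{e\})>\kappa(J)$ for all $J\subseteq E$.*

*These conditions can be tested in polynomial time. They are the same for real and for complex $d$.*

*Proof.* Let $A'$ be $A$ without the rows of $P$. Then $H(T_0)$ has full column rank exactly when $MD_{T_0}A'^{\top}$ does. The column bases of $A'$ inside $T_0$ are the $P$-forests.

By the Cauchy–Binet formula, a maximal minor of $MD_{T_0}A'^{\top}$ is a sum over $P$-forests $S$. Each term is the monomial $\prod_{e\in S}d_e$ times a signed minor of $M$ on the columns $S$. The monomials are distinct. Hence some maximal minor is a nonzero polynomial exactly when some $P$-forest is independent.

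The columns $T_0\setminus J$ of $A'$ have rank $n-|P|-\kappa(J)$. By the matroid intersection theorem [14], the largest subset of $T_0$ that is independent in both $A'$ and $M$ has size
$$\min_J\{r(J)+n-|P|-\kappa(J)\},$$
and it can be found in polynomial time. This proves (a).

Each condition in (b) implies $M_e\neq0$. Repeat the argument with the columns of $M$ taken modulo $M_e$. Their rank function is $r(J\cup\{e\})-1$. ∎

A placement satisfying (a) is called *observable*. A line satisfying (b) is called *exposed*. A placement is *strictly observable* if

$$r(J)\ge\kappa(J)\ \text{ for all }J\subseteq E,\qquad r(J)>\kappa(J)\ \text{ whenever }J\not\subseteq B. \tag{5}$$

Since $\kappa$ is nondecreasing, (5) says that the placement is observable and that every line outside $B$ is exposed. It can therefore be tested in polynomial time.

## III. Characterization of protection against hidden changes

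**Proposition III.1 (main result).** *Consider an observable placement.*

(a) *Suppose it is strictly observable. Then, in both the DC and the AC model and for almost all $(\xi,d)$, equation (2) has no solution for any hidden change.*

(b) *Suppose it is not strictly observable. Then there is an unexposed line $e\notin B\cup L$ such that $H(T_0)$ and $H(T_0\triangle\{e\})$ have the same range for almost all $d$. For these $d$, switching $e$ can be both masked and forged at every DC state.*

The proof of (a) fixes the actual state and counts the dimension of the set of parameters for which a forged state exists. Counts of this kind are standard for generic injectivity (e.g., [15]). The point here is that the degenerate forged states are indexed by sets of lines, and the count for a set $J$ is the inequality for $J$ in (5).

The following facts on semialgebraic sets and maps are used [16]:

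- An image has dimension at most that of the domain.
- If all fibers have dimension at most $a$, the domain has dimension at most $a$ plus that of the image.
- A set of less than full dimension is null, and a set of full dimension has interior.

*Proof of (a).* Let $\nu=1$ in the DC model and $\nu=2$ in the AC model. The function $\varphi$ has three properties.

- (F1) $\varphi(a,b)=0$ if and only if $a=b$.
- (F2) The value $\varphi(a,b)$ and either argument leave at most two possibilities for the other argument.
- (F3) $\varphi$ is invariant under a common shift (DC) or a common rotation (AC) of its arguments.

Only (F2) in the AC model needs comment. Given $a\ne0$, the value determines $b$. Given $b\ne0$, write $a=bw$, so that $\varphi(a,b)=|b|^2(|w|^2-w)$. The imaginary part determines $\operatorname{Im}w$. The real part then gives a monic quadratic equation for $\operatorname{Re}w$.

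There are finitely many hidden changes, so fix one, $(T,T')$. Fix also a state $\xi$ with distinct entries. Any solution of (2) satisfies $\xi'_i=\xi_i$ for $i\in P$, and only such $\xi'$ are considered. For a line $e=\{i,j\}\in T\cup T'$ put

$$\alpha_{ei}=\mathbf 1_{e\in T}\,\varphi(\xi_i,\xi_j)-\mathbf 1_{e\in T'}\,\varphi(\xi'_i,\xi'_j).$$

Let $J(\xi')$ be the set of lines of $T\cup T'$ at which $\alpha$ is nonzero at *both* ends. By (F1),

$$T\setminus T'\subseteq J(\xi'). \tag{6}$$

Let $X_J$ be the set of $\xi'$ with $J(\xi')=J$. Let $\kappa'(J)$ be the number of components of $(V,(T\cup T')\setminus J)$ that avoid $P$. By (1), $\kappa'(J)\le\kappa(J)$.

*Step 1: $\dim X_J\le\nu\kappa'(J)$.* A line $\{i,j\}\in(T\cup T')\setminus J$ belongs to $T'$ by (6). Hence one of $\varphi(\xi'_i,\xi'_j)$ and $\varphi(\xi'_j,\xi'_i)$ has a value prescribed by $\xi$. By (F2), the value of $\xi'$ at one end leaves finitely many possibilities at the other end.

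The values on $P$ are fixed. So $\xi'\in X_J$ is determined, up to finitely many choices, by its value at one bus in each of the $\kappa'(J)$ remaining components.

*Step 2: for $\xi'\in X_J$, the parameters $d$ satisfying the equation in (2) form a set of dimension at most $\nu(m-r(J))$.* The equations are affine in $d$, over $\mathbb R$ or $\mathbb C$. Their linear parts are $d_e\alpha_{ei}$ for a flow measured at end $i$ of $e$, and $\sum_{e\ni i}d_e\alpha_{ei}$ for an injection at $i$. Shunts affect only the constant terms.

Choose an independent $S\subseteq J$ with $|S|=r(J)$. Assign each line of $S\cap L$ to its own flow equation. By (4), each tree of $S\setminus L$ can be rooted so that all its other buses are in $I$. Assign each line of such a tree to the injection equation at its end farther from the root.

List the lines of $S\cap L$ first, and then the tree lines in order of decreasing depth. The assigned equations and the columns $S$ form a triangular matrix. Its diagonal is nonzero because $S\subseteq J$. The system therefore has rank at least $r(J)$.

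By Steps 1 and 2, the parameters $d$ that admit a solution $\xi'\in X_J$ form a set of dimension at most

$$\nu m-\nu\bigl(r(J)-\kappa'(J)\bigr). \tag{7}$$

This set is null whenever $r(J)>\kappa'(J)$.

*Step 3: for almost all $\xi$, every $X_J$ with $r(J)\le\kappa'(J)$ is empty.* Suppose $\xi'\in X_J$ for such a $J$. Then $r(J)\le\kappa'(J)\le\kappa(J)$, so (5) gives

$$J\subseteq B,\qquad\kappa'(J)=\kappa(J). \tag{8}$$

By (1), (6) and (8), $T\subseteq T_0$. Since $T$ is connected, it contains $B$ and hence $J$.

If $T'\subseteq T$, then $T'$ also contains $B$, and (6) forces $T=T'$. This is excluded, so there is a line $e=\{i,j\}\in T'\setminus T$. It is not in $J$, and (F1) gives

$$\xi'_i=\xi'_j. \tag{9}$$

Both $(V,T\setminus J)$ and $(V,T_0\setminus J)$ have $|J|+1$ components, so they have the same components. Adding $e$ does not reduce the number of components avoiding $P$, by (8). Consequently $T\setminus J$ contains one of the following:

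1. a path from $i$ to $j$;
2. two disjoint paths from $P$, possibly of length zero, ending at $i$ and at $j$.

Let $N$ be the set of buses on the path or paths. Each of their lines is in $T\cap T'$ and outside $J$. At one of its ends, $\varphi$ thus has the same value for $\xi$ and for $\xi'$. By (9), the restriction $\xi'|_N$ lies in a set of dimension $\nu(|N|-1)$.

In case 2, $\xi$ and $\xi'$ agree at the starts of the paths. By (F2), $\xi'|_N$ determines $\xi|_N$ up to finitely many choices.

In case 1, use (F3) to modify $\xi'|_N$ so that $\xi_i=\xi'_i$ in the DC model, or $\xi_i=\lambda\xi'_i$ with $\lambda>0$ in the AC model. Equation (9) is preserved. Now $\xi'|_N$, together with $\lambda$ in the AC model, determines $\xi|_N$ up to finitely many choices.

In both cases $\xi|_N$ lies in a semialgebraic set of dimension at most $\nu(|N|-1)+\nu-1<\nu|N|$. This set depends only on the paths and on the chosen ends of their lines, for which there are finitely many possibilities. Step 3 follows.

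Hence, for almost all $\xi$, equation (2) is solvable only for a null set of $d$. Fubini's theorem completes the proof of (a). ∎

*Proof of (b).* Choose $J\not\subseteq B$ with $r(J)=\kappa(J)$, and take $d$ such that $H(T_0)$ is injective.

Consider the states that are constant on each component of $(V,T_0\setminus J)$ and vanish on $P$. They form a space of dimension $\kappa(J)$. By (3), $H(T_0)$ maps this space into the span of the columns $M_e$, $e\in J$, which has the same dimension. Therefore

$$M_e\in\operatorname{range}H(T_0)\qquad\text{for all }e\in J. \tag{10}$$

In particular, no line of $J$ is exposed.

Let $S$ be an independent $P$-forest. Contract each component of $(V,T_0\setminus J)$, and merge those meeting $P$ into one node. The lines of $S\cap J$ connect the resulting $\kappa(J)+1$ nodes, and $|S\cap J|\le r(J)=\kappa(J)$. So $S\cap J$ is a spanning tree of the contracted graph, and its columns span all columns of $J$.

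We next find $e\in J\setminus(S\cup B)$. If $J$ contains an open line, take that line. Otherwise $J$ meets a cycle $K$ of $T_0$. In the contracted graph $K\cap J$ is a nonempty closed trail, so it is not contained in the tree $S\cap J$. Take $e\in(K\cap J)\setminus S$. In either case $e\notin L$, because $M_e$ is spanned by other columns.

The set $T_0\triangle\{e\}$ is a topology containing $S$. By Proposition II.1(a), its measurement matrix has rank $n$ for almost all $d$. By (3) and (10), its range is contained in that of $H(T_0)$. The two ranges are therefore equal. ∎

Part (b) gives a shorter form of the condition:

$$\begin{gathered}\text{(5) holds}\iff\text{the placement is observable}\\ \text{and every }e\notin B\cup L\text{ is exposed.}\end{gathered} \tag{11}$$

**Proposition III.2.** *Suppose $T_0=E$, the network is 2-connected, and every injection and line flow, but no PMU, is available. The smallest strictly observable placement has $n$ meters. Any $n-1$ injections together with any one line flow will do.*

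*Proof.* Taking $J=E$ in (5) gives $r(E)>n-1$, so $n$ meters are needed.

Conversely, let $|I|=n-1$ and $L=\{\ell\}$. By (4), a set of lines is independent exactly when its lines other than $\ell$ form a forest. In particular the placement is observable. For $e\ne\ell$, take a cycle through $e$ and $\ell$, remove $e$, and extend the rest to a spanning tree $S$. Then $(S\cup\{e\})\setminus\{\ell\}$ is a tree, so $e$ is exposed. Now apply (11). ∎

## IV. Known reactances and measurement noise

This section uses the DC model with an arbitrary fixed $d>0$. Fix a norm on the protected measurements. If the lines $F\subseteq T_0$ are tripped while $T_0$ is reported, the smallest residual the attacker can achieve is

$$\rho_F(\theta)=\min_{\theta'}\|H(T_0\setminus F)\theta-H(T_0)\theta'\|.$$

Define the *detection margin* of $F$ as
$$\gamma(F)=\max_{\|\theta\|_\infty\le1}\rho_F(\theta).$$
Since $\rho_F$ is a seminorm, it reaches at least $\eta\gamma(F)$ on every box of half-width $\eta$, wherever the box is centered.

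Only $F\subseteq T_0\setminus L$ is considered, because a protected meter on a tripped line reads zero at all times. Islanding is permitted in this section.

**Proposition IV.1.** *For every placement, every $d>0$, every $F\subseteq T_0\setminus L$ and every $e\in F$,*

$$\gamma(F)\ \ge\ \gamma(\{e\})=2d_e\operatorname{dist}\bigl(M_e,\operatorname{range}H(T_0)\bigr). \tag{12}$$

*If $\gamma(\{e\})>0$ and $\theta$ is uniform on a box of half-width $\eta$, then for all $t\ge0$,*

$$\Pr\{\rho_F(\theta)\le t\}\le\frac{2|F|\,t}{\eta\,\gamma(\{e\})}.$$

*Proof.* We have $H(T_0)-H(T_0\setminus F)=MD_FA^{\top}$. For $F=\{e\}$ this gives the equality in (12).

Assume the distance in (12) is positive. By norm duality there is a vector $\omega$ of dual norm one with $\omega^{\top}H(T_0)=0$ and $|\omega^{\top}M_e|$ equal to that distance.

Let $\pi_i$ be the entry of $\omega$ for the injection at $i$, with $\pi_i=0$ for $i\notin I$. Since $F$ avoids $L$, we have $\omega^{\top}MD_F=\pi^{\top}AD_F$. Hence $\rho_F(\theta)\ge|b^{\top}\theta|$, where $b=AD_FA^{\top}\pi$ and

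$$b^{\top}\theta=\sum_{\ell=\{i,j\}\in F}d_\ell(\pi_i-\pi_j)(\theta_i-\theta_j).$$

Write $e=\{u,v\}$ with $\pi_u>\pi_v$. Set $\theta_i=1$ if $\pi_i\ge\pi_u$, and $\theta_i=-1$ otherwise. Every term of the sum is then nonnegative. The term of $e$ is $2d_e(\pi_u-\pi_v)=\gamma(\{e\})$. This proves (12) and shows that $\|b\|_1\ge\gamma(\{e\})$.

The vector $b$ has at most $2|F|$ nonzero entries, so some $|b_i|\ge\gamma(\{e\})/(2|F|)$. Conditioning on all angles except $\theta_i$ gives $\Pr\{|b^{\top}\theta|\le t\}\le t/(\eta|b_i|)$. ∎

Proposition IV.1 does not extend to attacks that both open and close lines. Opening some unmetered parallel lines and closing another with the same total $d_e$ leaves $H$ unchanged. This is why Proposition III.1 needs generic parameters.

## V. Integer programming formulations

As in [1], binary variables $x_i$, $y_e$ and $z_i$ select injections, line flows and PMUs. Variables of unavailable devices are fixed to zero. With nonnegative costs, the objective is to minimize

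$$\sum_ic^I_ix_i+\sum_ec^L_ey_e+\sum_ic^P_iz_i. \tag{13}$$

Add a node $0$ and a link $\{i,0\}$ for every bus $i$. Let $\mathcal T$ be the convex hull of the spanning trees of the enlarged graph. It is the projection of a linear system with $O(nm)$ variables and constraints [17]. Put $\varepsilon_e=0$ for $e\in B$ and $\varepsilon_e=1/m$ otherwise. Consider continuous variables $f,g$ with

$$\begin{aligned}
&f,g\in\mathcal T,\qquad f_e=0&&\text{for }e\in E\setminus T_0,\\
&f_{\{i,0\}}\le z_i,\qquad g_{\{i,0\}}\ge1-x_i&&\text{for }i\in V,\\
&f_e+\varepsilon_e\le g_e+2(y_e+z_i+z_j)&&\text{for }e=\{i,j\}\in E.
\end{aligned} \tag{14}$$

In a system without PMUs, the upper bound on $f_{\{i,0\}}$ is dropped at the reference bus.

**Proposition V.1.** *A binary vector $(x,y,z)$ extends to a solution of (14) if and only if its placement is strictly observable.*

*Proof.* Suppose (14) holds, and let $J\subseteq E$. The vector $f$ is a convex combination of spanning trees that use only lines of $T_0$ and links at $P$. Each has at least $\kappa(J)$ lines in $J$, so $f(J)\ge\kappa(J)$.

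The vector $g$ is a convex combination of spanning trees containing every link at $V\setminus I$. By (4), the lines of each such tree are independent. Thus $g(J\setminus L)\le r(J\setminus L)$, and

$$r(J)\ \ge\ f(J\cap L)+g(J\setminus L)\ \ge\ \kappa(J)+\frac{|J\setminus(B\cup L)|}{m}.$$

So the placement is observable and every line outside $B\cup L$ is exposed. By (11) it is strictly observable.

Conversely, assume (5). For each $e\notin B$ choose a $P$-forest $S_e\not\ni e$ such that $S_e^+=S_e\cup\{e\}$ is independent. For $e\in B$ let $S_e=S_e^+$ be any independent $P$-forest.

Let $f^e$ be the spanning tree formed by $S_e$ and the links at $P$. By (4), the lines $S_e^+\setminus L$ and the links at $V\setminus I$ form a forest. Extend it to a spanning tree $g^e$. The averages of the $f^e$ and of the $g^e$ over all $m$ lines satisfy (14). ∎

Thus (13)–(14) is an exact formulation with $O(nm)$ variables and constraints. Only the protection decisions are integer.

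Proposition IV.1 gives an equally exact formulation for a prescribed margin $\gamma_0>0$. Let $\bar H$ and $\bar M$ be the matrices $H(T_0)$ and $M$ for all available measurements. Let row $t$ have noise bound $\sigma_t>0$, and let $s_t$ be the binary variable of the device supplying it. Use the norm $\max_t|w_t|/\sigma_t$ on the protected rows. For every $e=\{i,j\}\in T_0\setminus B$ introduce a vector $\omega^e$ with

$$\begin{gathered}
\bar H^{\top}\omega^e=0,\qquad\sum_t\sigma_t|\omega^e_t|\le1,\qquad\sigma_t|\omega^e_t|\le s_t,\\
2d_e\bar M_e^{\top}\omega^e\ge\gamma_0(1-y_e-z_i-z_j).
\end{gathered} \tag{15}$$

For $e\in L$, the choice $\omega^e=0$ is feasible. For $e\notin L$, norm duality shows that (15) is solvable exactly when $\gamma(\{e\})\ge\gamma_0$. By (12), the system (15) is therefore feasible exactly when $\gamma(F)\ge\gamma_0$ for *every* nonempty $F\subseteq T_0\setminus(B\cup L)$. It becomes linear after the usual splitting of absolute values.

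**Proposition V.2.** *If a strictly observable placement exists, one of cost at most $2+\ln n+\ln m$ times the minimum can be found in polynomial time. For some constant $c>0$, achieving ratio $c\ln m$ is NP-hard.*

*Proof.* The generic rank of $H(T_0)$ is a nondecreasing, integer-valued submodular function of the selected devices. It is at most $n$ and is computable by matroid intersection. By Wolsey's bound [18], the greedy algorithm finds an observable placement $\Pi$ within a factor $1+\ln n$ of the cheapest one.

Suppose $\Pi$ does not expose a line $e\notin B$. For generic $d$, the kernel of $[\,H(T_0)\ \ M_e\,]$ is then one-dimensional. Additional devices expose $e$ exactly when one of their rows is nonzero on this kernel. So a set of additional devices exposes $e$ if and only if one of them does so when added alone to $\Pi$.

Completing $\Pi$ is therefore a weighted set cover problem with at most $m$ elements. Its sets are computable by Proposition II.1(b). An optimal strictly observable placement is a feasible cover. The greedy cover thus costs at most $1+\ln m$ times the optimum.

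For hardness, take a set cover instance. Duplicate the sets so that every element lies in at least two. Create a hub with a free PMU, a bus for each set and a bus for each element. Join each set to the hub and to its elements, and let all lines be closed. Injections cost zero at elements and one at sets. No other device is available.

If an element is uncovered, its incident lines form a set $J\not\subseteq B$ with $r(J)=\kappa(J)=1$. Hence (5) fails.

Suppose every element is covered, and let $e$ join element $u$ to set $s$. Form $S$ from all hub lines and one line at each element. At elements other than $u$, use a line to a selected set. At $u$, use a line to a set $s'\ne s$ such that $s$ or $s'$ is selected. Then $S$ is a $P$-forest, and $S\cup\{e\}$ is independent by (4). So (11) holds.

The two optima are equal, and the network has polynomial size. The claim follows because set cover is NP-hard to approximate within a small constant times the logarithm of the instance size [19]. ∎

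## VI. Zero-injection buses and reported outages

Let $Z\subseteq I$, with $Z\ne V$, be a set of zero-injection buses. Call a state *admissible* for a topology if its injections vanish on $Z$. For $Z\neq\emptyset$ these states form a null set, so Proposition III.1(a) does not apply to them.

Its conclusion can in fact fail. Take a triangle $a,b,c$ with a second line between $a$ and $c$. Let $Z=I=\{c\}$ and $P=\{a\}$, and let $L$ consist of that second line and $\{a,b\}$. This placement is strictly observable. If both lines of $L$ are tripped, all protected powers are zero, and the attacker can report a state with no flow.

The forged state in this example is degenerate, and the next result shows that this is unavoidable. Say that a state *confirms* $e\in T_0$ if, at that state,

$$\frac{\partial h_{T_0}}{\partial\operatorname{Re}d_e}\notin\operatorname{range}\frac{\partial h_{T_0}}{\partial\xi}. \tag{16}$$

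Derivatives are taken in real coordinates. This is one rank test per line at the estimated state.

**Proposition VI.1.**

(a) *In either model, fix $F\subseteq T_0$, the parameters of the lines outside $F$, and a data vector $w$. For almost all $(d_e)_{e\in F}$, no state $\xi'$ with $h_{T_0}(\xi',d)=w$ confirms a line of $F$.*

*Assume now that the placement is strictly observable. For almost all $d$ the following also hold.*

(b) *Every DC state confirms each line of $T_0\setminus B$ on which it has nonzero flow. In the AC model without shunts or line charging, the same is true for almost all states admissible for $T_0$.*

(c) *In the DC model, suppose a topology $T'$ omits a line $e\in T_0\setminus B$ that carries flow in some state admissible for $T_0$. Then $H(T_0)\theta\notin\operatorname{range}H(T')$ for almost all $\theta$ admissible for $T_0$.*

*Proof.* (a) Suppose the claim fails for $e\in F$. By semialgebraic selection and generic smoothness [16], on some open set of $(d_\ell)_{\ell\in F}$ there is a smooth family of states $\xi'$ that confirm $e$ and satisfy $h_{T_0}(\xi',d)=w$. Differentiating this identity with respect to $\operatorname{Re}d_e$ contradicts (16).

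(b) Let $e=\{i,j\}\in T_0\setminus B$. In the DC model the left side of (16) is $\pm(\theta_i-\theta_j)M_e$, and $e$ is exposed.

In the AC model the left side is $\overline{(\xi_i-\xi_j)}\,\Phi_e(\xi)$. The vector $\Phi_e(\xi)$ has entry $\xi_i$ in each row measuring $e$ at end $i$, entry $-\xi_j$ in each row measuring $e$ at end $j$, and zero elsewhere. Consider the real-linear map

$$(\delta,c)\mapsto\frac{\partial h_{T_0}}{\partial\xi}\,\delta+c\,\Phi_e(\xi),\qquad\delta\in\mathbb C^V,\ c\in\mathbb C.$$

At the flat state $\xi=\mathbf 1$ it equals $H(T_0)\bar\delta\pm cM_e$, up to row signs and conjugation of the phasor rows. It is therefore injective by Proposition II.1(b).

Zero injection is a linear condition on the voltages. The admissible states thus form a dense open subset of a vector space containing $\mathbf 1$. Some maximal minor of the map is a nonzero polynomial on that space, so the map is injective almost everywhere. Wherever it is injective and $\xi_i\ne\xi_j$, (16) holds.

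(c) Let $W(T)$ be the space of vectors in $\operatorname{range}H(T)$ whose injection entries on $Z$ vanish. The rows $Z$ of a connected Laplacian with positive weights are independent. Hence $\dim W(T')\le n-|Z|=\dim W(T_0)$.

If the conclusion fails at $d$, then $W(T_0)\subseteq W(T')$, and so $W(T_0)=W(T')$. Suppose this happens on a non-null set of $d$. It then happens on an open set on which also $M_e\notin\operatorname{range}H(T_0)$ and $e$ can carry flow.

At a point of this set take an admissible $\theta$ with flow on $e=\{i,j\}$. Vary $d_e$, keeping the angles outside $Z$ fixed and the state admissible. The vector $H(T_0)\theta$ stays in $W(T')$, which does not depend on $d_e$. Its derivative $H(T_0)\dot\theta\pm(\theta_i-\theta_j)M_e$ therefore lies in $W(T')=W(T_0)$. This puts $M_e$ in the range of $H(T_0)$, a contradiction. ∎

Part (a) applies whenever the post-outage operating point does not depend on the parameters of the tripped lines. With probability one, a masked outage then either violates BDD or leaves every tripped line unconfirmed. Part (b) rules out false alarms on loaded lines, and part (c) handles forged outages.

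There is a second reading of $N-k$ protection, in which the outages are truthfully reported and the placement must remain observable. It has no comparable reduction to single lines. The proof below adapts the classical reduction from clique to the smallest dependent set problem (see [20]).

**Proposition VI.2.** *Given a network, a placement and an integer $k$, it is coNP-complete to decide whether the placement remains observable after every outage of at most $k$ lines. This holds with one PMU and otherwise only injection measurements.*

*Proof.* A failing outage can be checked by matroid intersection. For hardness, take a graph $Q$ and an integer $q\ge4$, and put $k=\binom q2$. A *bundle* means $k+1$ parallel lines.

Create an unmeasured *column bus* for each edge of $Q$. Create *row buses* with protected injections: one for each vertex of $Q$, one private row for each column, and $k-q-1$ common rows. Join every row to a PMU bus by a bundle. Join each column by bundles to its two vertex rows and to all common rows. Join it to its private row by a single line.

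After any $k$ outages the network is connected and all row angles are known. The remaining equations have independent generic coefficients. Observability therefore fails exactly when some set $X$ of columns has fewer than $|X|$ adjacent rows.

Columns with an intact private line can be removed from such a set. So we may assume that all private lines of $X$ are out, and then $|X|\le k$. If the edges in $X$ span $v$ vertices of $Q$, the failure condition is $|X|-v\ge k-q$.

This forces $v\le q$ and $\binom v2-v\ge\binom q2-q$. Hence $v=q$ and $|X|=k$, so $X$ is a $q$-clique. Conversely, tripping the private lines of a $q$-clique causes failure. ∎

Unless NP = coNP, this second problem has no mixed integer linear formulation that is constructible in polynomial time and has exactly the desired feasible placements.

## VII. Example

The IEEE 9-bus system consists of the ring $4,5,6,7,8,9$ and the bridges $\{1,4\}$, $\{3,6\}$ and $\{2,8\}$. As in [1], the injections at buses 4, 6 and 8 are protected at no cost, and every other device costs one. The optimal layout found in [1] protects the PMUs at buses 4 and 7.

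For this layout let $J=\{\{5,6\},\{3,6\}\}$. Only the injection at bus 6 involves these lines, so $r(J)=1$. Removing them separates only bus 3 from the PMUs, so $\kappa(J)=1$. Condition (5) fails.

By (10), an outage of line $\{5,6\}$ can be masked at every DC state. The attacker reports a flow on that line and balances it with a false flow on $\{3,6\}$.

The cheapest strictly observable layout costs three. PMUs at buses 4, 6 and 8 put every line in $L$, so (11) holds. For the lower bound, each device adds at most two to the rank of the three free injection rows of $M$. Two devices therefore give $r(E)\le7$, whereas (5) requires $r(E)>9-|P|\ge7$.

## VIII. Conclusion

For generic parameters and states, protection against all hidden changes between connected topologies is governed by the observability inequalities made strict. The condition is exact for observable placements in the DC model and sufficient in the AC model. It leads to an exact formulation of polynomial size and to an approximation ratio of optimal order. For known positive reactances, the DC detection margin against all outages of unmetered lines is determined by single lines.

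The condition is not claimed to be necessary in the AC model. With zero-injection buses, the guarantee for masked outages relies on test (16), and no noise margin is proved. The running time of formulations (14) and (15) on large benchmarks has not been studied.
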